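# Escape Plans Remove the Curse of Horizon from Convex Conformal Planning in Interactive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When other agents react to a robot, a conformal safety certificate obtained under one plan has to be transferred to the next. Lipschitz-based transfers pay for a sensitivity constant that can grow exponentially with the horizon $T$. We determine when this cost can be avoided. We consider open-loop planners with convex clearance constraints, known one-step Lipschitz bounds that do not force the environment to contract, and a known worst-case bound $R$ on the prediction error. With high confidence, every deployed plan must satisfy the chance constraint on clearance. For a plan with a constant positive tube radius we prove a dichotomy, decided by $T$ convex feasibility problems whose solutions we call escape plans. If all are feasible and the plan is valid with margin $\gamma$, it can be reached safely in $T\lceil 4R/\gamma\rceil$ episodes, however large the sensitivity constant is. If one is infeasible, there is an environment in which the plan is valid but no safe learner reliably reaches it, in any number of episodes. For Lipschitz planners that admit escape plans, an approximately self-consistent radius can be found safely without a small-gain condition. On an explicit system, the optimal episode counts for these two tasks are $\Theta(T/\gamma)$ and, for $\gamma\ge 2^{-T}$, $\Theta(T^2/\gamma)$. On the same system, safe methods that only update a constant radius need $2^{\Omega(T)}$ episodes for the first task.

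## 1 Introduction

A robot that changes its plan also changes the motion of the people around it. Data collected under the old plan then no longer describe the new one. Yet the new plan should be known to be safe before it is used to collect data. We study when this circle can be broken, and how many episodes it takes over a long horizon.

**Safe planning with conformal prediction.** Conformal prediction (CP) turns a trajectory predictor into a tube that contains the true trajectory with prescribed probability, and a planner can avoid this tube [2]. Mirzaeedodangeh, Shekhtman, Matni and Lindemann [1] extended this approach to interactive environments. They recalibrate the tube radius in each episode and transfer it to the next plan by adversarially robust, calibration-conditional CP [3, 4]. The transfer inflates the radius by $\beta_T$ times the change in the plan, where $\beta_T$ bounds the sensitivity of the whole environment trajectory. They prove convergence to a self-consistent radius when the gain $\kappa=\beta_TL_U$ is below $1/3$, where $L_U$ is the sensitivity of the planner.

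**Long horizons break the transfer.** As noted in [1], $\beta_T$ can grow exponentially in $T$. The gain condition then fails, and the certified updates become exponentially small. We show that a better analysis cannot repair this, because any safe scheme that only updates a constant radius can need exponentially many episodes. The remedy is to approach the desired plan along a different path.

**Contributions.** We assume known one-step Lipschitz bounds, with a bound of at least one in the environment state, a known worst-case radius $R$, and a convex open-loop planning problem. We call a plan *escapable* if the robot can leave it for the worst-case clearance by any given time, while staying ahead of the strongest possible reaction to this maneuver. Escapability can be checked without data.

1. An escapable plan that is valid with margin $\gamma$ is reached safely in $T\lceil4R/\gamma\rceil$ episodes (Theorem 1). Neither this number nor the sample size per episode depends on the Lipschitz constants or the dimensions.
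2. For positive radii that are constant or nondecreasing in time, escapability is necessary in the worst case (Theorem 2). So a plan that is guaranteed to be reachable at all is reachable in linearly many episodes.
3. A Lipschitz planner with escapable plans safely finds an approximately self-consistent radius in a number of episodes that is logarithmic in $\kappa$ (Theorem 3).
4. On an explicit system, the two episode bounds are tight up to constants (the second for $\gamma\ge2^{-T}$), and constant-radius updates are exponentially slower (Theorem 4).

**Positioning and differences to prior work.** The transfer of [1] has been extended to barrier and Lyapunov controllers [5], where the constant is again exponential in the horizon, and to multi-robot systems [6]. Performative risk control [7] uses a similar safeguard for a scalar threshold. Conformal policy control [8] instead uses likelihood ratios of randomized policies and bounds the marginal risk, whereas we certify each deployed plan.

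Backup maneuvers are a known tool in contingency and fail-safe planning [9, 10] and in safe learning [11, 12, 13]. In particular, [12] uses them to explore disconnected safe sets. Growing a certified set by Lipschitz bounds goes back at least to [14], and advancing one time step per round appears in forward training [15]. The question of whether a safe controller can gather the information it needs is also studied in [16]. Our contribution is an exact condition on the backups, which accounts for the reaction they provoke, together with tight episode counts.

## 2 Problem Formulation

As in [1], the ego state $x_t$ and the environment state $y_t$ evolve as

$$x_{t+1}=f_X(x_t,u_t),\qquad y_{t+1}=f_Y(y_t,x_t,u_t,\nu_t),\qquad t=0,\dots,T-1. \tag{1}$$

The initial state $x_0$ and the map $f_X$ are known, and $f_X$ has Lipschitz constants $L_{Xx},L_{Xu}$. A *plan* is an input sequence $\pi=u_{0:T-1}$ in a compact set $\Pi$. We write $\|\pi-\pi'\|_\infty=\max_t\|u_t-u_t'\|$, and all other norms are Euclidean. The map $f_Y$ and the law of the noise $(y_0,\nu_{0:T-1})$ are unknown. This law is arbitrary, so $\nu_t$ may include the time index.

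Fix a prediction $\hat y_{0:T}$ and a nonzero orthogonal projection $C$, such as the identity or the projection onto positions. The *score* at time $t=1,\dots,T$ is the random variable

$$S_t(\pi):=\|C(y_t(\pi)-\hat y_t)\|.$$

The *clearance* $c_t(\pi)$ is a known continuous function that gives the prediction error the plan tolerates at time $t$. For example, take a unit vector $n_t$ and let $c_t=n_t^\top(x_t-\hat y_t)-d_{\min}$ in position coordinates. Then $S_t\le c_t$ guarantees a separation of $d_{\min}$.

**Assumption 1.** There are known constants $L_{Yy}\ge1$ and $L_{Yx},L_{Yu}\ge0$ such that, for all arguments,
$$\|f_Y(y,x,u,\nu)-f_Y(y',x',u',\nu)\|\le L_{Yy}\|y-y'\|+L_{Yx}\|x-x'\|+L_{Yu}\|u-u'\|.$$

**Assumption 2.** There is a known $R>0$ with $S_t(\pi)\le R$ for all plans, times and noise realizations. Some plan has $c_t\ge R$ for all $t$.

**Assumption 3.** The map $f_X$ is affine, $\Pi$ is convex, and each $c_t$ is concave.

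Assumption 2 is stronger than the safe initial plan assumed in [1]. It reflects the suggestion made there to initialize with a radius that is valid for every policy. An *environment* is any choice of $f_Y$ and noise law that satisfies Assumptions 1 and 2.

**Running Example.** A car drives alongside a pedestrian, whose distance from the curb is $y_t\in[0,R]$. The car's offset $x_t\in[0,R]$ follows $x_{t+1}=x_t+u_t$ with $|u_t|\le v$ and $x_0=R$. The pedestrian reacts to the car's position, so $L_{Yu}=0$. With $\hat y_t=0$ and $c_t=x_t$, a collision occurs exactly when $S_t>c_t$.

### 2.1 The Chance Constraint and Constant-Radius Planning

We call a plan *safe* if

$$\mathbb P\{S_t(\pi)\le c_t(\pi)\text{ for all }t\}\ge1-\alpha. \tag{2}$$

Ideally one would minimize a known cost $J(\pi)$ over safe plans. The tube planner of [1] instead solves

$$\mathbf P[r]:\qquad \min_{\pi\in\Pi}J(\pi)\quad\text{s.t.}\quad c_t(\pi)\ge r\ \text{ for all }t,$$

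with solution $\pi^\star(r)$. Let $Q_p(r)$ be the $p$-quantile of $\max_tS_t(\pi^\star(r))$. A radius is *self-consistent* if $Q_{1-\alpha}(r)=r$. Both solvers in [1] deploy only plans of the form $\pi^\star(r)$, and both use

$$\beta_T:=\Big(L_{Yx}L_{Xu}\sum_{t=0}^{T-1}L_{Xx}^t+L_{Yu}\Big)\sum_{t=0}^{T-1}L_{Yy}^t. \tag{3}$$

### 2.2 Episodic Problem Formulation and Design Goals

In each episode, a *learner* chooses a plan and a positive number of independent rollouts, and observes the full trajectories $y_{0:T}$. Its choices may depend on all earlier data and on a random seed.

A learner is *$\delta$-safe* if, in every environment, with probability at least $1-\delta$ all plans that it deploys are safe. The per-episode guarantee of [1] has this form when its failure probabilities sum to at most $\delta$.

A *target* is a pair $(\pi,r)$ with $r\in[0,R]^T$ and $r_t\le c_t(\pi)$ for all $t$. A scalar $r$ stands for a constant sequence. For $\gamma>0$ and $\varepsilon\in(0,\alpha)$, the target is *$(\gamma,\varepsilon)$-valid* if

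$$\mathbb P\{S_t(\pi)\le r_t-\gamma\text{ for all }t\}\ge1-\alpha+\varepsilon. \tag{4}$$

We seek $\delta$-safe learners for two goals:

- **Reachability:** deploy a given target whenever it is valid.
- **Convergence:** find an approximately self-consistent radius.

The learner is not told whether the target is valid, and it must remain safe when it is not.

## 3 An Iterative Planning Framework Based on Escape Plans

### 3.1 Causal Sensitivity and Escape Plans

We track sensitivity separately at each time. For plans $\pi,\pi'$ with ego trajectories $x,x'$, set $d_0=0$ and

$$d_{t+1}(\pi,\pi'):=L_{Yy}\,d_t(\pi,\pi')+L_{Yx}\|x_t-x_t'\|+L_{Yu}\|u_t-u_t'\|. \tag{5}$$

**Lemma 1 (Causal Sensitivity).** *Under Assumption 1, for every noise realization,*
$$|S_t(\pi)-S_t(\pi')|\le d_t(\pi,\pi').$$
*Each $d_t$ is a continuous pseudometric, and $d_t\le d_{t+1}$. If the inputs of $\pi$ and $\pi'$ agree before time $\tau-b$, then $d_\tau(\pi,\pi')\le\beta_b\|\pi-\pi'\|_\infty$. Under Assumption 3, $d_t$ is a seminorm of $\pi-\pi'$.*

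All proofs are in Appendix A.

**Definition 1 (Escape Plan).** A plan $\pi'\in\Pi$ is an *escape plan* for the target $(\pi,r)$ at time $\tau\in\{1,\dots,T\}$ if

$$\begin{aligned}
&\text{(E1)}\quad r_t+d_t(\pi',\pi)\le c_t(\pi')&&\text{for }t<\tau,\\
&\text{(E2)}\quad r_\tau+d_\tau(\pi',\pi)\le R,\\
&\text{(E3)}\quad R\le c_t(\pi')&&\text{for }t\ge\tau.
\end{aligned}$$

The target is *escapable* if it has an escape plan $\pi^{(\tau)}$ at every time $\tau$.

By (E3), the robot has worst-case clearance from time $\tau$ on. By (E1) and (E2), its clearance until then grows at least as fast as the reaction that its deviation can cause. No sensitivity bound is used after time $\tau$.

Under Assumption 3, these constraints are jointly convex in $(\pi,\pi')$. Escapability is therefore decided by $T$ convex feasibility problems. It can also be imposed, by adding $\pi^{(1)},\dots,\pi^{(T)}$ as variables to $\mathbf P[r]$. The augmented program is convex if $J$ is. It is feasible for $r\le R$, because all its plans can be set to the plan of Assumption 2.

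Escapability is weaker than the gain condition of [1]. Suppose that $\pi^\star$ is $L_U$-Lipschitz and $\kappa=\beta_TL_U\le1$. Then $d_t(\pi^\star(R),\pi^\star(r))\le R-r$, so $\pi^\star(R)$ is an escape plan for $(\pi^\star(r),r)$ at every time.

**High-level intuition.** A constant tube relies on data at time $T$, where a change of the first input may have been amplified exponentially. We instead rely on data only up to a front $\tau$, keep worst-case clearance after it, and move the front forward. By (E2), consecutive escape plans are within distance $2R$ in $d_\tau$. Each step of the front therefore costs only $O(R/\gamma)$ episodes.

### 3.2 The Sweep Algorithm

Let $(\pi,r)$ be escapable. Put $\pi^{(T+1)}:=\pi$, $m:=\lceil4R/\gamma\rceil$ and $N:=Tm$. Define $\pi_0,\dots,\pi_N$ by

$$\pi_{(\tau-1)m+i}:=\Big(1-\frac im\Big)\pi^{(\tau)}+\frac im\,\pi^{(\tau+1)},\qquad 1\le\tau\le T,\quad 0\le i\le m. \tag{6}$$

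In episode $j=0,\dots,N-1$ the front is $\tau=\lfloor j/m\rfloor+1$. The tube for the next plan has radii

$$\rho_{j+1,t}:=\begin{cases}r_t+d_t(\pi_{j+1},\pi),&t\le\tau,\\ R,&t>\tau.\end{cases} \tag{7}$$

A rollout of the current plan $\pi_j$ reveals the *transfer score*

$$W_j:=\max_{t\le\tau}\big\{S_t(\pi_j)+d_t(\pi_j,\pi_{j+1})-\rho_{j+1,t}\big\}. \tag{8}$$

**The sweep.** For $j=0,\dots,N-1$:

1. Deploy $\pi_j$ for $n$ rollouts and compute their transfer scores.
2. Let $q_j$ be the $\lceil n(1-\alpha+\varepsilon/2)\rceil$-th smallest of them.
3. If $q_j>0$, stop and *reject* the target.

If no episode rejects, *accept* the target $\pi_N=\pi$, which may then be deployed.

The analysis rests on the following pathwise inclusions.

**Lemma 2 (Transfer).** *Let Assumptions 1–3 hold. For every $j<N$, we have $\rho_{j+1,t}\le c_t(\pi_{j+1})$ for all $t$, and*

$$\{S_t(\pi)\le r_t-\gamma\ \ \forall t\}\ \subseteq\ \{W_j\le0\}\ \subseteq\ \{S_t(\pi_{j+1})\le\rho_{j+1,t}\ \ \forall t\}. \tag{9}$$

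The right inclusion certifies the next plan. The left one shows that validity of the target alone lets every test succeed. Its left-hand event is the same for all $j$, so no margin is lost from episode to episode, and $\alpha$ is not split over time steps.

### 3.3 Main Guarantees: Safety, Necessity, Convergence, and Optimality

**Theorem 1 (Safe Reachability in Linearly Many Episodes).** *Let Assumptions 1–3 hold, let $(\pi,r)$ be escapable, and let $n\ge8\alpha\varepsilon^{-2}\ln(N/\delta)$. The sweep uses at most $N=T\lceil4R/\gamma\rceil$ episodes. In every environment, the following hold together with probability at least $1-\delta$.*

**(P1) Safety.** *Every deployed plan is safe. If the sweep accepts, then $\mathbb P\{S_t(\pi)\le r_t\ \forall t\}\ge1-\alpha$, so $\pi$ is safe.*

**(P2) Progress.** *If the target is $(\gamma,\varepsilon)$-valid, the sweep accepts.*

The converse does not need convexity.

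**Theorem 2 (Necessity of Escape Plans).** *Let Assumptions 1 and 2 hold. Let $(\pi,r)$ be a target with $0<r_1\le\dots\le r_T$ that has no escape plan at some time $\tau$. Then there are $\gamma>0$ and a deterministic environment in which $S_t(\pi)=r_t-\gamma$ for all $t$, and in which the following holds for every $\delta$-safe learner. With probability at least $1-\delta$, the learner never deploys $\pi$, and every plan it deploys has $c_t\ge R$ for all $t\ge\tau$.*

Together, the two theorems give the main result.

**Corollary 1 (Dichotomy).** *Let Assumptions 1–3 hold, and fix $\delta\in(0,1/2)$ and $\varepsilon\in(0,\alpha)$. For a target with $0<r_1\le\dots\le r_T$, the following are equivalent.*

1. *The target is escapable.*
2. *For every $\gamma>0$, some $\delta$-safe learner eventually deploys $\pi$ with probability at least $1-\delta$, in every environment where the target is $(\gamma,\varepsilon)$-valid.*
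3. *The same holds with at most $T\lceil4R/\gamma\rceil$ episodes before $\pi$ is deployed.*

We next turn to self-consistency. Let $r\mapsto\pi^\star(r)$ be any planner such that $(\pi^\star(r),r)$ is an escapable target for all $r\in[0,R]$, for instance the augmented program of Section 3.1. Start with $r^-=0$ and $r^+=R$. In each of $K$ rounds, sweep the target at the midpoint $r=(r^-+r^+)/2$ with failure probability $\delta/K$. Set $r^+=r$ on acceptance and $r^-=r$ on rejection.

**Theorem 3 (Convergence without a Small Gain).** *Let Assumptions 1–3 hold, and let the planner be as above. The procedure uses at most $KT\lceil4R/\gamma\rceil$ episodes. The following hold together with probability at least $1-\delta$.*

**(P1) Safety.** *Every deployed plan is safe, and $Q_{1-\alpha}(r^+)\le r^+$.*

**(P2) Shrinkage.** *We have $r^+\le\bar r+2^{-K}R$, where $\bar r:=\sup\{r\in[0,R]:Q_{1-\alpha+\varepsilon}(r)>r-\gamma\}$.*

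**(P3) Self-consistency.** *If $\pi^\star$ is $L_U$-Lipschitz, $\kappa=\beta_TL_U$, and $K\ge\log_2((1+\kappa)R/\gamma)$, then*

$$Q_{1-\alpha}(r^+)\ \le\ r^+\ \le\ Q_{1-\alpha+\varepsilon}(r^+)+2\gamma. \tag{10}$$

For fixed one-step constants and fixed $L_U$, we have $\log(1+\kappa)=O(T)$. At fixed accuracy $\gamma/R$, (P2) thus takes $O(T)$ episodes and (P3) takes $O(T^2)$. The sweep also supports global search.

**Corollary 2 (Performance).** *Let Assumptions 1–3 hold. Given $K$ escapable targets, sweep them in order of increasing cost with failure probability $\delta/K$ each, and stop at the first acceptance. This learner is $\delta$-safe. If some target is $(\gamma,\varepsilon)$-valid, then with probability at least $1-\delta$ it returns a safe plan that costs no more than any $(\gamma,\varepsilon)$-valid target in the list.*

Finally, we bound the number of episodes from below, for all learners, including randomized ones.

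**Theorem 4 (Lower Bounds).** *For every $T\ge48$ there is a system satisfying Assumptions 1–3 in which every target $(\pi^\star(r),r)$ is escapable. It has a scalar ego state, a planar environment state with one scored coordinate, and*
$$R=L_U=L_{Yu}=1,\qquad L_{Yx}=0,\qquad L_{Yy}=6.$$
*Let $\gamma\le1/48$, $\alpha\le1/2$ and $\delta\le1/8$. There is an environment $\mathcal E_0$ in which $(\pi^\star(1/3),1/3)$ is $(\gamma,\varepsilon)$-valid, and the following hold for every $\delta$-safe learner, with a universal constant $c>0$.*

**(P1) Reachability.** *If the learner deploys $\pi^\star(1/3)$ in $\mathcal E_0$ with probability at least $1-\delta$, doing so takes at least $cT/\gamma$ episodes and $cT/(\alpha\gamma)$ rollouts in expectation.*

**(P2) Constant radii.** *If, in addition, it deploys only plans of the form $\pi^\star(r)$, doing so takes at least $2^{T-4}$ episodes in expectation.*

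**(P3) Self-consistency.** *Suppose that in every environment the learner returns a radius satisfying (10) with probability at least $1-\delta$. Then in some environment it uses at least $cT^2/\gamma$ episodes and $cT^2/(\alpha\gamma)$ rollouts in expectation.*

On this system, Theorem 1 matches the episode bound of (P1) up to a constant. Theorem 3 matches that of (P3) when $\gamma\ge2^{-T}$. For $\varepsilon=\alpha/2$, the corresponding rollout bounds match up to a logarithmic factor.

## 4 Case Studies

We give two analytical examples in which the conditions do not depend on the horizon.

### 4.1 Car–Pedestrian Interaction

**Proposition 1.** *In the running example, let $b=\lceil R/v\rceil$. If $L_{Yx}\sum_{i=0}^{b-2}L_{Yy}^i\le1$, then every target is escapable, for every horizon $T$.*

For $L_{Yx}=0.1$ and $L_{Yy}=1.1$, the condition holds whenever the car can cross the lane in eight steps. In comparison, (3) gives $\beta_T=T(1.1^T-1)$, which exceeds $5000$ at $T=50$.

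We may take $r_t=x_t$ here, so that (4) is the collision chance constraint itself, with margins. Corollary 2 then competes with the best such plan in any finite list, without the conservatism of a constant tube.

### 4.2 Robots with a Bounded Recovery Time

Let $(\pi,r)$ be a target with constant radius. We say that it *recovers in $b$ steps* if, for every $\tau$, some plan $\pi^{(\tau)}$

- shares the inputs of $\pi$ before time $\tau-b$,
- has clearance at least $r$ at all times, and
- has clearance at least $R$ from time $\tau$ on.

Let $D$ be the diameter of $\Pi$ in $\|\cdot\|_\infty$.

**Proposition 2.** *Let Assumptions 1–3 hold, and let $(\pi,r)$ recover in $b$ steps.*

**(P1)** *If $\beta_bD\le r$, then $(\pi,r-\beta_bD)$ is escapable.*

**(P2)** *For arbitrary Lipschitz constants, run the sweep on these plans with $m=\lfloor\beta_bD/\gamma\rfloor+1$, with $\rho_{j+1,t}=r$ for $t\le\tau$, and with $n$ as in Theorem 1. It is $\delta$-safe and uses at most $Tm$ episodes. If every $(\pi_j,r)$ is $(\gamma,\varepsilon)$-valid, it accepts with probability at least $1-\delta$.*

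In both parts, sensitivity is accumulated only over the recovery time $b$.

### 4.3 Discussion

Under our assumptions, guaranteed reachability depends on whether the robot can outrun the reaction to its own retreat. Sensitivity over the whole horizon enters only the search for a self-consistent radius, and only logarithmically.

The results have limits. They concern open-loop plans and known Lipschitz bounds, and the positive results use convexity. Theorem 2 is a worst-case statement about the clearance constraint (2), so a milder environment may still allow progress, as in Proposition 2. The lower bounds require each deployed plan to be safe and do not apply to guarantees that average risk over plans. When $\kappa<1/3$, the rule of [1] contracts geometrically and can use fewer episodes than the sweep. We leave feedback policies and nonconvex planners open.

## A Deferred Proofs

### A.1 Proof of Lemma 1

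Under the same noise, Assumption 1 and induction give $\|y_t(\pi)-y_t(\pi')\|\le d_t(\pi,\pi')$. The score is 1-Lipschitz in $y_t$, which proves the first claim. Unrolling (5) gives

$$d_t(\pi,\pi')=\sum_{s<t}L_{Yy}^{t-1-s}\big(L_{Yx}\|x_s-x_s'\|+L_{Yu}\|u_s-u_s'\|\big).$$

This is a continuous pseudometric, and it is nondecreasing in $t$ because $L_{Yy}\ge1$.

If the inputs agree before time $\tau-b$, at most the last $b$ terms of $d_\tau$ are nonzero. In these terms, $\|x_s-x_s'\|\le L_{Xu}\sum_{i<b}L_{Xx}^i\|\pi-\pi'\|_\infty$. This gives the bound with $\beta_b$. If $f_X$ is affine, $x_s-x_s'$ is linear in $\pi-\pi'$, so $d_t$ is a seminorm. ∎

### A.2 Proof of Lemma 2

Fix $j$ and its front $\tau$.

**Step 1: The plan clears its tube.** The set

$$\mathcal K_\tau:=\{\pi'\in\Pi:\ r_t+d_t(\pi',\pi)\le c_t(\pi')\text{ for }t\le\tau,\ \ R\le c_t(\pi')\text{ for }t>\tau\}$$

is convex by Assumption 3 and Lemma 1. It contains $\pi^{(\tau)}$: use (E1) for $t<\tau$, (E2) and (E3) for $t=\tau$, and (E3) for $t>\tau$. It also contains $\pi^{(\tau+1)}$, by (E1) and (E3) if $\tau<T$, and by the definition of a target if $\tau=T$. Hence $\pi_{j+1}\in\mathcal K_\tau$, which says that $\rho_{j+1,t}\le c_t(\pi_{j+1})$ for all $t$.

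**Step 2: The update is small.** By (E2) and the monotonicity of $d_t$ in $t$, both $\pi^{(\tau)}$ and $\pi^{(\tau+1)}$ are within $d_\tau$-distance $R$ of $\pi$. Thus, for $t\le\tau$,

$$d_t(\pi_j,\pi_{j+1})=\frac1m\,d_t(\pi^{(\tau)},\pi^{(\tau+1)})\le\frac{2R}m\le\frac\gamma2.$$

**Step 3: The inclusions.** Suppose that $S_t(\pi)\le r_t-\gamma$ for all $t$. For $t\le\tau$, Lemma 1 and the triangle inequality give

$$S_t(\pi_j)+d_t(\pi_j,\pi_{j+1})\le r_t-\gamma+d_t(\pi_{j+1},\pi)+2d_t(\pi_j,\pi_{j+1})\le\rho_{j+1,t}.$$

Hence $W_j\le0$.

Now suppose that $W_j\le0$. Lemma 1 gives $S_t(\pi_{j+1})\le\rho_{j+1,t}$ for $t\le\tau$, and Assumption 2 gives it for $t>\tau$. ∎

### A.3 Proof of Theorem 1

The plans and tubes are fixed before any data are seen, so $p_j:=\mathbb P\{W_j>0\}$ is deterministic. Test $j$ passes exactly when at most $n(\alpha-\varepsilon/2)$ of its transfer scores are positive.

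We use the following Chernoff bound. For $B\sim\mathrm{Bin}(n,p)$, the quantity $\exp\big(-n(p-q)^2/(2\max\{p,q\})\big)$ bounds $\mathbb P\{B\le nq\}$ if $q<p$, and it bounds $\mathbb P\{B\ge nq\}$ if $q>p$.

Apply this with $q=\alpha-\varepsilon/2$ at $p=\alpha$ and at $p=\alpha-\varepsilon$, and use that binomial laws are stochastically increasing in $p$. A test with $p_j>\alpha$ passes with probability at most $e^{-n\varepsilon^2/(8\alpha)}\le\delta/N$. A test with $p_j\le\alpha-\varepsilon$ fails with at most the same probability. So with probability at least $1-\delta$, no test makes either error. We work on this event.

The plan $\pi_0=\pi^{(1)}$ is safe by (E3) and Assumption 2. The plan $\pi_{j+1}$ is deployed or accepted only if test $j$ passes, and then $p_j\le\alpha$. By Lemma 2, its tube has coverage at least $1-\alpha$ and the plan is safe. Since $\rho_{N,t}=r_t$, this proves (P1).

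If the target is valid, the left inclusion in (9) gives $p_j\le\alpha-\varepsilon$ for all $j$. All tests then pass, which proves (P2). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Step 1: A margin.** There is $\gamma\in(0,r_1]$ such that no plan satisfies (E1)–(E3) at time $\tau$ with the radii $r_t':=r_t-\gamma$. Otherwise, letting $\gamma\to0$ and using compactness and continuity, we would obtain an escape plan for $(\pi,r)$.

**Step 2: Two environments.** Let $\bar x_t,\bar u_t$ be the states and inputs of $\pi$, and let $e$ be a unit vector with $Ce=e$. Put $r_0':=0$. Environment $\mathcal A$ starts at $y_0=\hat y_0$ and follows

$$y_{t+1}=\hat y_{t+1}+e\,\min\Big\{R,\ r_{t+1}'+L_{Yy}\big(e^\top(y_t-\hat y_t)-r_t'\big)_++L_{Yx}\|x_t-\bar x_t\|+L_{Yu}\|u_t-\bar u_t\|\Big\}.$$

It satisfies Assumptions 1 and 2. We claim that, for every plan $\pi'$,

$$S_t(\pi')=\min\{R,\ r_t'+d_t(\pi',\pi)\}. \tag{11}$$

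While $r_t'+d_t\le R$, the induction step is (5). Once $r_t'+d_t\ge R$, both sides of (11) stay equal to $R$, because $r'$ is nondecreasing and $L_{Yy}\ge1$. In particular, $S_t(\pi)=r_t-\gamma$.

Environment $\mathcal B$ agrees with $\mathcal A$ on $y_0,\dots,y_{\tau-1}$ and sets $y_t=\hat y_t+Re$ for $t\ge\tau$. It also satisfies both assumptions.

**Step 3: Safe plans cannot tell them apart.** Let $\pi'$ be safe in $\mathcal B$. Since $\mathcal B$ is deterministic, $S_t(\pi')\le c_t(\pi')$ for all $t$. This gives (E3).

Suppose that $r_\tau'+d_\tau(\pi',\pi)\le R$, which is (E2). By monotonicity and (11), we then have $r_t'+d_t(\pi',\pi)=S_t(\pi')\le c_t(\pi')$ for $t<\tau$. This is (E1), contradicting Step 1.

Hence $r_\tau'+d_\tau(\pi',\pi)>R$. It follows that $\pi'\ne\pi$. By (11), it also follows that $\pi'$ produces the same trajectory in $\mathcal A$ and $\mathcal B$.

For a set of seeds of probability at least $1-\delta$, a $\delta$-safe learner deploys only such plans in $\mathcal B$. For these seeds, induction over episodes shows that its run in $\mathcal A$ is identical. This proves Theorem 2.

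In Corollary 1, statement 1 implies statement 3 by Theorem 1, and statement 3 implies statement 2. If statement 1 fails, the target is $(\gamma,\varepsilon)$-valid in $\mathcal A$ but is deployed with probability at most $\delta<1-\delta$. So statement 2 fails. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

Each sweep uses fresh data. Apply Theorem 1 conditionally on the past and take a union bound. With probability at least $1-\delta$, its conclusions hold for all sweeps. Then all deployed and accepted plans are safe, and no valid target is rejected. Corollary 2 follows.

On the same event, bisection maintains

$$Q_{1-\alpha}(r^+)\le r^+,\qquad Q_{1-\alpha+\varepsilon}(r^-)>r^--\gamma.$$

Both inequalities hold initially, because scores lie in $[0,R]$. Acceptance preserves the first. Rejection means that (4) fails, which preserves the second. At the end, $\Delta:=r^+-r^-=2^{-K}R$ and $r^-\le\bar r$. This proves (P1) and (P2).

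For (P3), Lemma 1 shows that $\max_tS_t(\pi^\star(r))$ is $\kappa$-Lipschitz in $r$ for every noise realization. The same is then true of its quantiles, so

$$Q_{1-\alpha+\varepsilon}(r^+)\ge Q_{1-\alpha+\varepsilon}(r^-)-\kappa\Delta>r^+-\gamma-(1+\kappa)\Delta\ge r^+-2\gamma.\qquad∎$$

### A.6 Proof of Theorem 4

**Step 1: The system.** Let $x_0=1$, $x_{t+1}=u_t$, $\Pi=[0,1]^T$, $c_t=x_t$ and $J=\sum_tu_t^2$. Then $\pi^\star(r)=(r,\dots,r)$ and $L_U=1$. Consider the plan with inputs $r$ before time $\tau-1$ and inputs $1$ from then on. Its distance from $\pi^\star(r)$ is $d_t=0$ for $t<\tau$ and $d_\tau=1-r$, so it is an escape plan at time $\tau$.

Let $y=(p,z)$ and $\hat y=0$, and let $C$ project onto $p$. Write $[\cdot]$ for clipping to $[0,1]$, and put $\eta:=3\gamma\le1/16$. All environments below have $y_0=0$, $y_1=(0,u_0)$ and, for $t\ge1$,

$$z_{t+1}=2z_t,\qquad p_{t+1}=\big[\max\{u_t-\eta,\ 4(p_t-a),\ g_{t+1}(a)\}\big],\qquad a:=2^{1-t}z_t. \tag{12}$$

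Along every trajectory, $a=u_0$. The *floor* $g_t:\mathbb R\to\mathbb R$ is any $2^{t-2}$-Lipschitz function, and it may depend on the noise.

A perturbation $(\Delta y,\Delta u)$ changes $p_{t+1}$ by at most $\max\{|\Delta u|,4\sqrt2\|\Delta y\|\}$, and it changes $z_{t+1}$ by at most $2\|\Delta y\|$. So it changes $y_{t+1}$ by at most $6\|\Delta y\|+|\Delta u|$, and Assumptions 1 and 2 hold. For $t\ge2$, (12) implies

$$p_t\ge x_t-\eta,\qquad p_t\ge\min\{1,g_t(a)\},\qquad p_t<1\ \Rightarrow\ p_{t-1}<a+\tfrac14. \tag{13}$$

A *base environment* is a deterministic one with $g_t=0$ for all $t<T$. Under a given plan, all base environments have the same positions before time $T$, which we denote by $\bar p_t$. Under $\pi^\star(r)$ we have $\bar p_t=(r-\eta)_+$ for $2\le t<T$, and

$$\max_tS_t(\pi^\star(r))=\max\{(r-\eta)_+,\ [g_T(r)]\}. \tag{14}$$

Let $\mathcal E_0$ be the base environment with $g_T=0$. By (14), the target at $r=1/3$ is $(\gamma,\varepsilon)$-valid there.

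**Step 2: Proof of (P2).** Let $a_\ell:=1/2+\ell\,2^{2-T}$ for $0\le\ell\le2^{T-3}$. For $\ell\ge1$, consider the base environment with $g_T(a)=2^{T-2}(a_\ell-a)$. It agrees with $\mathcal E_0$ on $\pi^\star(r)$ for $r\ge a_\ell$. It makes $\pi^\star(r)$ unsafe for $r\le a_{\ell-1}$, because then $p_T=1>r$.

With the same seed, the first deployed radius below $a_\ell$ is the same in both environments. It exists with probability at least $1-\delta$. By safety, it is at most $a_{\ell-1}$ with probability at most $\delta$. So it lies in $(a_{\ell-1},a_\ell)$ with probability at least $1-2\delta\ge1/2$. These $2^{T-3}$ intervals are disjoint, and summing over $\ell$ proves (P2).

**Step 3: Cells, probes and traps.** Set

$$h:=\lceil T/2\rceil,\qquad k_0:=\lfloor T/4\rfloor,\qquad G:=2^{h-2}.$$

Partition $[1/4,1/2)$ into $M:=2^{k_0+4}$ half-open *cells* of width $w:=2^{-k_0-6}$. For $T\ge48$, we have $Gw\ge2^{T/4-8}\ge T/8$.

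A plan *probes* the cell $I$ if $a\in I$ and $\bar p_{T-1}<3/4$. For $h\le t<T$, put

$$\psi_{t,I}(a):=1+\frac{t-h}8-G\operatorname{dist}(a,I).$$

Define the *depth* of a plan at $I$ by

$$\Psi_I(\pi):=\max\{\psi_{t,I}(a)-\bar p_t:\ h\le t<T,\ \bar p_t<1\},\qquad\max\emptyset:=-\infty.$$

For a set $Z$ of cells and a level $\sigma\ge0$, the *trap* $(Z,\sigma)$ replaces the floors of a base environment at times $h\le t<T$ by

$$g_t(a)=\max_{I\in Z}\psi_{t,I}(a)-\sigma.$$

If $Z$ is empty, nothing is changed. These floors are $G$-Lipschitz and hence admissible. We need four facts.

*(F1) If $\Psi_I(\pi)>0$, then $\operatorname{dist}(a,I)<w$. So a plan has positive depth at no more than three cells.*

This holds because $1+(t-h)/8\le1+T/16\le T/8\le Gw$.

*(F2) If $\pi$ probes $I$, then $\Psi_I(\pi)>T/16$.*

Taking $t=T-1$ gives $\Psi_I(\pi)>1/4+(T-1-h)/8\ge(T+1)/16$.

*(F3) If $\Psi_I(\pi)\le\sigma$ for all $I\in Z$, the trap does not change the trajectory under $\pi$.*

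At each time $h\le t<T$, either $\bar p_t=1$ or $g_t(a)\le\bar p_t$. The claim follows by induction on $t$.

*(F4) If $\Psi_I(\pi)>\sigma+\eta$ for some $I\in Z$, then under the trap $p_t>x_t$ for some $t$.*

By the definition of depth and (13), there is a time $h\le t<T$ with $\bar p_t<1$ and $g_t(a)>\bar p_t+\eta\ge x_t$. If $x_t<1$, then $p_t\ge\min\{1,g_t(a)\}>x_t$.

If $x_t=1$, then $g_t(a)>1$. This forces $t>h$ and $g_{t-1}(a)>7/8$. By (F1), $a<1/2+w$. Applying (13) in the base environment gives

$$x_{t-1}\le\bar p_{t-1}+\eta<a+\tfrac14+\eta<\tfrac34+w+\eta\le\tfrac78.$$

Hence $p_{t-1}>x_{t-1}$ under the trap.

**Step 4: The price of probing.** Let $\Lambda:=\lfloor T/(16\eta)\rfloor$, so that $\Lambda\ge T/(96\gamma)$.

**Lemma 3.** *Let $k\ge1$. Suppose that, in some base environment, a $\delta$-safe learner probes at least $k$ distinct cells with probability at least $3/4$. Then it uses at least $k\Lambda/48$ episodes and $k\Lambda/(96\alpha)$ rollouts there, in expectation.*

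*Proof.* We first count rollouts. Fix a level $\sigma=\ell\eta$ with $0\le\ell<\Lambda$, and put $\lambda:=2\alpha$. The run in the base environment is determined by the seed. Let $\mathcal S$ be the event that this run probes at least $k$ cells. Call a pair of a rollout and a cell $I$ *near* if the plan of the rollout has $\sigma<\Psi_I\le\sigma+\eta$. Let $B_\ell$ be the number of near pairs in the base run.

Form $Z$ by including each cell independently with probability $1/k$. Consider the environment in which the trap $(Z,\sigma)$ is active in each rollout independently with probability $\lambda$. Run the learner there with the same seed.

Fix a seed for which $\mathcal S$ holds and $B_\ell\le k/(8\lambda)$. The set $Z$ contains a probed cell with probability at least $1-(1-1/k)^k\ge1-1/e$. The probability that some near pair has its cell in $Z$ and its rollout active is at most $\lambda B_\ell/k\le1/8$. So with probability at least $1-1/e-1/8>1/2$, the first event occurs and the second does not.

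In that case, (F2) and $\sigma+\eta\le T/16$ show that the base run has a first episode with $\Psi_I>\sigma+\eta$ for some $I\in Z$. Every earlier rollout is either inactive or satisfies the hypothesis of (F3). The two runs therefore agree up to and including the choice of this plan. By (F4), the plan violates its clearance with probability at least $\lambda>\alpha$, so it is unsafe.

The learner is $\delta$-safe for every fixed $Z$, and hence also on average over $Z$. It follows that

$$\mathbb P\{\mathcal S,\ B_\ell\le k/(8\lambda)\}\le2\delta\le\tfrac14.$$

Thus $\mathbb P\{B_\ell>k/(8\lambda)\}\ge1/2$, and $\mathbb EB_\ell\ge k/(16\lambda)$. By (F1), each rollout contributes at most three to $\sum_\ell B_\ell$. Summing over the $\Lambda$ levels gives the rollout bound.

For episodes, repeat the argument with $\lambda=1$, letting $B_\ell$ count near pairs of an episode and a cell. ∎

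**Step 5: Proof of (P1).** Stop the learner after its first rollout of $\pi^\star(1/3)$. This plan probes the cell containing $1/3$. Lemma 3 with $k=1$, applied in $\mathcal E_0$, proves (P1).

**Step 6: Proof of (P3).** For each cell $I$, let $\mathcal E_I$ be the base environment whose floor $g_T$ equals $1$ to the left of $I$, equals $0$ to its right, and is linear on $I$. This floor is admissible because $1/w\le2^{T-2}$.

By (14), a radius to the left of $I$ has quantile $1>r$. A radius to the right of $I$ has quantile $r-3\gamma$. Hence any radius satisfying (10) in $\mathcal E_I$ lies in $I$.

A plan that probes no cell produces the same trajectory in all the environments $\mathcal E_I$. Indeed, if $a\notin[1/4,1/2)$, then $g_T(a)$ does not depend on $I$. Otherwise $\bar p_{T-1}\ge3/4$, and (12) gives $p_T=1$. The outcome of a probe of a cell $I'\ne I$ depends on $I$ only through the side of $I'$ on which $I$ lies.

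Fix the seed. Consider the cells $I$ for which the learner, run in $\mathcal E_I$, returns a point of $I$ after probing at most $k_0$ distinct cells. For each such $I$, record the side information of the distinct cells probed, in order, until the learner first probes $I$ or stops.

This binary string has length at most $k_0$. It determines the run until the learner next probes a new cell or stops. It therefore determines $I$, either as that new cell or as the cell of the output. So there are fewer than $2^{k_0+1}=M/8$ such cells.

Averaging over seeds, there is a cell $I$ for which the probability of succeeding in $\mathcal E_I$ with at most $k_0$ probed cells is at most $1/8$. In this environment, the learner probes more than $k_0$ cells with probability at least $1-\delta-1/8\ge3/4$. Lemma 3 with $k=k_0\ge T/5$ proves (P3). ∎

### A.7 Proofs of Propositions 1 and 2

**Proposition 1.** Let $x_{0:T}$ be the trajectory of the target plan, and fix $\tau$. Define

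$$x_t':=\max\{x_t,\ R-v(\tau-t)_+\}.$$

This trajectory starts at $R$, stays in $[0,R]$, and moves by at most $v$ per step. It is therefore admissible, and it satisfies (E3).

For $t\le\tau$, the deviation $w_t:=x_t'-x_t=(R-v(\tau-t)-x_t)_+$ is nondecreasing, because $x_{t+1}-x_t\le v$. It vanishes for $t\le\tau-b$. Hence, for $t\le\tau$,

$$d_t=L_{Yx}\sum_{s<t}L_{Yy}^{t-1-s}w_s\le w_t\,L_{Yx}\sum_{i=0}^{b-2}L_{Yy}^i\le w_t.$$

So $r_t+d_t\le x_t+w_t=x_t'$ for $t\le\tau$. Since $x_\tau'=R$, this gives (E1) and (E2). ∎

**Proposition 2.** By Lemma 1, $d_t(\pi^{(\tau)},\pi)\le\beta_bD$ for $t\le\tau$. For these times,

$$(r-\beta_bD)+d_t(\pi^{(\tau)},\pi)\le r\le\min\{R,\ c_t(\pi^{(\tau)})\}.$$

This gives (E1) and (E2), while (E3) holds by assumption. This proves (P1).

For (P2), both $\pi^{(\tau)}$ and $\pi^{(\tau+1)}$ have clearance at least $r$ for $t\le\tau$ and at least $R$ for $t>\tau$. By concavity, $\rho_{j+1,t}\le c_t(\pi_{j+1})$. The right inclusion in (9) holds as before.

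The inputs of these two plans agree before time $\tau-b$. Hence $d_t(\pi_j,\pi_{j+1})\le\beta_bD/m\le\gamma$ for $t\le\tau$. It follows that $W_j\le0$ whenever $S_t(\pi_j)\le r-\gamma$ for all $t$. Validity of $(\pi_j,r)$ thus gives $p_j\le\alpha-\varepsilon$, and the argument of Appendix A.3 applies. ∎
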